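# ON THE BEST AND WORST MODIFICATIONS OF THE JAMES-STEIN ESTIMATOR UNDER THE BALANCED LOSS FUNCTION AND SPHERICAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean of dimension $p\ge3$ is estimated under the balanced loss function, given a residual vector of dimension $n$. The errors have an arbitrary spherical density with finite variance. We prove that no estimator can gain, uniformly at a fixed signal-to-noise ratio, more than
$$1+\frac{2(n+p)^2(n+p+2)}{np(p-2)^2}$$
times what the James-Stein estimator gains over the usual estimator. This constant is the best possible for all $n$ and $p$. We also find exactly the intervals in which the James-Stein coefficient may be chosen by an arbitrary scale-invariant rule, with or without rotation invariance, while remaining minimax for all such densities. The positive-part estimators obey the same criterion. The constant above and the intervals for rotation-invariant rules both have a transition at $n\asymp p^{3/2}$.

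*Key words and phrases.* Balanced loss function, James-Stein estimator, minimaxity, multiply monotone function, risk ratio, spherical symmetry.

*2020 Mathematics Subject Classification.* Primary: 62C20. Secondary: 62H12, 62J07.

## 1. Introduction

Since Stein [18] and James and Stein [12], it has been known that the usual estimator $X$ of a normal mean $\theta\in\mathbb R^p$, $p\ge3$, is improved by $(1-aS^2/\|X\|^2)X$, where $S^2\sim\sigma^2\chi^2_n$ and $a$ is a suitable constant. Baranchik [1] let $a$ be a monotone function of $\|X\|^2/S^2$, and Efron and Morris [7] replaced monotonicity by a differential inequality. Kubokawa [15] gave an integral inequality for the normal model, which also covers discontinuous estimators. Cellier et al. [5] found that, when a residual vector is available, domination can hold for all spherical laws at once; see also Fourdrinier et al. [9]. For balanced losses, sufficient conditions for domination outside the normal model are due to Marchand and Strawderman [17] and Hobbad et al. [11].

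Less is known about how much can be gained. Casella and Hwang [4] computed the limiting risks ratio of the James-Stein estimator to $X$ in the normal model, and Beran [2] discussed its asymptotic optimality. Marchand [16] derived the best equivariant estimator for a spherical law when $\|\theta\|$ is known. Kortbi and Marchand [14] studied the normal model with unknown variance and bounded $\|\theta\|/\sigma$.

Hamdaoui, Benkhaled and Terbeche [10] treated the normal model under the balanced loss with weight $\omega$. They showed that the best constant is $\alpha=(1-\omega)(p-2)/(n+2)$, that every constant in $[0,2\alpha]$ gives a minimax estimator, and they computed the limit of the James-Stein risks ratio. In their Section 3.2 they also apply the interval $[0,2\alpha]$ to a coefficient that depends on the data. They propose spherical laws as an extension.

In this work we determine, for spherical densities with finite variance, how far the James-Stein estimator can be improved and how freely its coefficient can depend on the data. Both answers come from one result: for every error density and every $\theta$, the optimal invariant coefficient is a conditional expectation of one explicit affine function of an $F$ variable, and this description is sharp. The normal model is the easy endpoint of a scale of classes of densities. For general spherical errors $X$ and $S^2$ are dependent, and the proof rests on a multiple monotonicity property of the non-central law of $S^2/\|X\|^2$.

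Section 2 gives the model and a risk identity. Section 3 proves the representation and deduces necessary and sufficient conditions for minimaxity. Section 4 contains the sharp lower bound for all estimators and the limits as $p\to\infty$. Section 5 gives numerical values. Two lemmas are proved in the Appendix.

## 2. Preliminaries

Let $p\ge3$, $n\ge1$, $N=p+n$, $0\le\omega<1$ and $\eta=1-\omega$. We observe $(X,U)\in\mathbb R^p\times\mathbb R^n$ with density
$$f(\|x-\theta\|^2+\|u\|^2)$$
and finite second moment. The unknown scale is part of $f$. Put
$$S^2=\|U\|^2,\qquad w=\frac{S^2}{\|X\|^2},\qquad r=\|\theta\|,\qquad J=E\frac{S^4}{\|X\|^2}.$$
By Lemma 6.1, $J$ is finite.

The loss is $\omega\|\delta-X\|^2+\eta\|\delta-\theta\|^2$, with risk $R_\omega(\delta,\theta)$. We write
$$\Delta(\delta)=R_\omega(\delta,\theta)-R_\omega(X,\theta)=E\left[\|\delta-X\|^2+2\eta\langle\delta-X,X-\theta\rangle\right].\tag{2.1}$$
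The substitution $\delta=X+\eta g$ reduces risk comparisons to quadratic loss [6], for which $X$ is minimax [13]. Hence $\delta$ is minimax under $f$ if and only if $\Delta(\delta)\le0$ for all $\theta$.

As in Berger [3], let $G(t)=\frac12\int_t^\infty f$.

**Definition 2.1.** For real $j\ge0$ let $K_j(x)=(1-x)^{j/2}\,\mathbb I_{x<1}$, and let $K_\infty(x)=e^{-x}$. The cone $\mathcal M_j$ consists of the functions
$$t\mapsto\int K_j(t/s)\,\mu(ds),\qquad t>0,$$
where $\mu$ is a non-negative measure on $(0,\infty)$. We write $f\in\mathcal F_j$ if $G\in\mathcal M_j$.

These are cones of multiply monotone functions (Williamson [19]). By the beta and gamma integrals, $\mathcal M_{j'}\subset\mathcal M_j$ for $j\le j'\le\infty$. The measure $\mu$ is recovered by fractional differentiation or Laplace inversion, so it depends measurably on any parameter, and the cones are closed under mixtures. The main cases are the following.

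- $\mathcal F_0$ contains all the densities of our model.
- $\mathcal F_2$ consists of the unimodal ones, that is, those with $f$ non-increasing.
- $\mathcal F_\infty$ consists of the scale mixtures of normal densities.

**Definition 2.2.** The class $\mathcal A_1$ consists of the measurable real functions $A$ with $A(cX,cU)=A(X,U)$ for all $c>0$. The class $\mathcal A_p$ consists of those which are also invariant under orthogonal transformations of $X$. We set
$$\delta_A=(1-Aw)X,\qquad \delta_A^+=(1-Aw)^+X.$$

Thus $\mathcal A_1$ contains every rule for choosing the coefficient that is free of the unit of measurement, and $\mathcal A_p$ contains every function of $w$. The constant $A=\alpha$ gives the James-Stein estimator $\delta_{JS}$.

Write $x=\rho e$ and $u=\rho\sqrt w\,v$, with unit vectors $e,v$. Then
$$dx\,du=c_0\,\rho^{N-1}w^{n/2-1}\,d\rho\,dw\,de\,dv,$$
where $de$ and $dv$ are uniform probabilities. A rule in $\mathcal A_1$ is a function of $(e,v,w)$, and a rule in $\mathcal A_p$ is a function of $(v,w)$. With $\beta=\langle e,\theta\rangle$ and $q=(1+w)\rho^2-2\beta\rho+r^2$, define
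$$P_e(w)=\int_0^\infty\rho^{N+1}f(q)\,d\rho,\qquad Q_e(w)=\int_0^\infty\rho^{N-1}G(q)\,d\rho .$$
Tonelli's theorem gives
$$Q_e(w)=\frac12\int_w^\infty P_e,\qquad J=c_0\iint w^{n/2+1}P_e(w)\,dw\,de.\tag{2.2}$$

**Lemma 2.1.** *For bounded $A\in\mathcal A_1$,*
$$\Delta(\delta_A)=c_0\iiint w^{n/2}\left[(A^2+2\eta A)\,wP_e-2\eta NA\,Q_e\right]dw\,de\,dv.\tag{2.3}$$
*Equivalently,*
$$\Delta(\delta_A)=E\left[(A^2+2\eta A)\frac{S^4}{\|X\|^2}\right]-2\eta N\int A\,\frac{\|u\|^2}{\|x\|^2}\,G(\|x-\theta\|^2+\|u\|^2)\,dx\,du.\tag{2.4}$$

*Proof.* The integrand in (2.1) is $A^2w^2\rho^2-2\eta Aw\rho(\rho-\beta)$. It is integrable by the Cauchy-Schwarz inequality.

Since $\int t^{N/2}f(t)\,dt<\infty$, dominated convergence gives $t^{N/2}G(t)\to0$ at $0$ and at $\infty$. As $q\ge w\rho^2$, the function $\rho^NG(q)$ also vanishes at both ends. Integrating its derivative in $\rho$ gives, for almost all $(e,w)$,
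$$NQ_e=\int_0^\infty\rho^N\big((1+w)\rho-\beta\big)f(q)\,d\rho .$$
Thus $\int\rho^N(\rho-\beta)f(q)\,d\rho=NQ_e-wP_e$, which yields (2.3). Both terms are integrable by (2.2). Formula (2.4) is the same identity in the variables $(x,u)$. □

## 3. Minimaxity

In this section $j\in[0,\infty]$, $k\in\{1,p\}$ and
$$d=j+k.$$
Let $V_d=\chi^2_d/d$, with $V_\infty=1$. With an independent $\chi^2_{n+4}$, define
$$\Lambda_d=\eta\left(\frac{NV_d}{\chi^2_{n+4}}-1\right).$$
The first two inverse moments of $\chi^2_{n+4}$ are $1/(n+2)$ and $1/(n(n+2))$. Hence
$$E\Lambda_d=\alpha,\qquad \frac{E\Lambda_d^2}{\alpha^2}=C_d:=1+\frac2n\left(\frac{n+p}{p-2}\right)^2\left(1+\frac{n+2}{d}\right).\tag{3.1}$$

### 3.1. Representation of the risk function

**Theorem 3.1.**

i) *Fix $f\in\mathcal F_j$ and $\theta$. There is a probability $P^*$, carrying $(e,v,w)$ and a variable $\Lambda$ distributed as $\Lambda_d$, such that*
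$$\Delta(\delta_A)=J\,E^*(A^2-2A\Lambda)\tag{3.2}$$
*for every $A\in\mathcal A_k$ for which $\delta_A$ has finite risk.*

ii) *Let $\varphi$ be bounded and continuous. There is a sequence of triples $(f,\theta,A)$, with $f\in\mathcal F_j$ and with $A\in\mathcal A_k$ taking values in the range of $\varphi$, along which both $\Delta(\delta_A)/J$ and $\Delta(\delta_A^+)/J$ tend to*
$$E\left[\varphi(\Lambda_d)^2-2\varphi(\Lambda_d)\Lambda_d\right].\tag{3.3}$$
*If $k=p$, the rules are continuous functions of $w$. If $j=\infty$, the densities are normal.*

*Proof.* i) Let $(P,Q)=(P_e,Q_e)$ if $k=1$, and let $P,Q$ be their averages over $e$ if $k=p$. In both cases (2.2) and (2.3) hold with $P,Q$ for bounded $A\in\mathcal A_k$.

By Lemma 6.2, $Q\in\mathcal M_d$. Writing $B=w/s$ and using (2.2), we have almost everywhere
$$Q(w)=\int K_d(B)\,\mu(ds),\qquad wP(w)=\int-2BK_d'(B)\,\mu(ds),$$
where $\mu$ may depend on $e$ if $k=1$. Define
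$$dP^*=\frac{c_0}{J}\,w^{n/2}\big(-2BK_d'(B)\big)\,dw\,\mu(ds)\,de\,dv,\qquad \Lambda=\eta\left(\frac{NK_d(B)}{-2BK_d'(B)}-1\right).$$
By (2.2), $P^*$ is a probability, and (2.3) becomes (3.2).

Given $(s,e,v)$, the density of $B$ is proportional to $-B^{n/2+1}K_d'(B)$.

- If $d<\infty$, then $B\sim\mathrm{Beta}(n/2+2,d/2)$ and $K_d/(-2BK_d')=(1-B)/(dB)$.
- If $d=\infty$, then $2B\sim\chi^2_{n+4}$ and $K_d/(-2BK_d')=1/(2B)$.

So $\Lambda$ has the law of $\Lambda_d$, even conditionally on $(s,e,v)$. Since $JE^*A^2=E\|\delta_A-X\|^2$ and $E^*\Lambda^2<\infty$, truncation extends (3.2) to all rules with finite risk.

ii) Take $\theta=(r,0,\dots,0)^\top$. Let $Y=(X_2,\dots,X_p,U)$ if $k=1$, and $Y=U$ if $k=p$. For a bounded function $g$ that is continuous on $\{u\ne0\}$, the rule
$$A_r=g(rY/\|X\|)$$
belongs to $\mathcal A_k$. With the error vector held fixed and $r\to\infty$, both $A_r$ and $\min(A_r,1/w)$ converge to $g(Y)$. The latter rule is the coefficient of $\delta^+_{A_r}$.

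If $f$ is normal or has bounded support, Lemma 6.1 applies both to $f$ and to the normalized $G$. It gives $r^2J\to ES^4$. By (2.4) it also gives, for both estimators,
$$r^2\Delta\to E\left[(g^2+2\eta g)(Y)\,S^4\right]-2\eta N\int g(y)\|u\|^2G(\|z\|^2+\|u\|^2)\,dz\,du,\tag{3.4}$$
where $z=x-\theta$.

For $0<j<\infty$ choose $f(t)\propto(1-t)^{j/2-1}\mathbb I_{t<1}$, which lies in $\mathcal F_j$. Then $Y$ has density $f_k(\|y\|^2)$ with $f_k(t)\propto(1-t)^{d/2-1}\mathbb I_{t<1}$. Integrating the same $k$ coordinates out of $G$ gives $\frac12\int_t^\infty f_k=(1-t)f_k(t)/d$. The limit in (3.4) is therefore
$$E\left[S^4\big(g(Y)^2-2g(Y)\lambda(Y)\big)\right],\qquad \lambda(y)=\eta\left(\frac{N(1-\|y\|^2)}{d\,\|u\|^2}-1\right).$$
The variables $S^2$ and $1-\|Y\|^2$ are components of a Dirichlet vector, with parameters $n/2$ and $d/2$. Weighting by $S^4/ES^4$ changes $n$ into $n+4$, so that $\lambda(Y)$ acquires the law of $\Lambda_d$. Taking $g=\varphi\circ\lambda$ proves the claim.

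For $j=\infty$ take the standard normal density. Then $G=f$, and the same argument applies with $\lambda=\eta(N/\|u\|^2-1)$.

For $j=0$ use the densities above with $j\downarrow0$ and take a diagonal sequence. This is possible because (3.3) is continuous in $d\ge1$: the law of $\Lambda_d$ is weakly continuous in $d$ and its second moment is bounded. □

In particular, for every $f$ and $\theta$,
$$\Delta(\delta_{JS})=-\alpha^2J,\tag{3.5}$$
which is the known robustness of the James-Stein estimator [5].

### 3.2. James-Stein estimator with a data-dependent coefficient

**Theorem 3.2.** *Let $[a,b]=[m-h,m+h]$ with $h>0$. The supremum of $\Delta(\delta_A)/J$ over all $f\in\mathcal F_j$, all $\theta$ and all $A\in\mathcal A_k$ with values in $[a,b]$ equals*
$$\Phi_d=(m-\alpha)^2+h^2+2h\,E|\Lambda_d-m|-\alpha^2 .$$
*Consequently, all these estimators are minimax under all $f\in\mathcal F_j$ if and only if $\Phi_d\le0$.*

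*Proof.* For real $x$,
$$\max_{a\le t\le b}(t^2-2tx)=m^2+h^2-2mx+2h|x-m| .$$
At $x=\Lambda_d$ its expectation is $\Phi_d$, so (3.2) gives the upper bound. The maximum is attained at $t=b$ for $x<m$ and at $t=a$ otherwise. Approximating this step function by continuous functions $\varphi$ with values in $[a,b]$, and applying Theorem 3.1 ii), gives equality. □

Let $V'=\chi^2_{n+2}/(n+2)$ be independent of $V_d$. The identity $E[g(\chi^2_{n+4})/\chi^2_{n+4}]=Eg(\chi^2_{n+2})/(n+2)$ shows that
$$M_d:=\frac{E|\Lambda_d-\alpha|}{\alpha}=\frac{n+p}{p-2}\,E|V_d-V'| .$$
With $x=(n+2)/2$ and $y=d/2$, the mean absolute deviations of the beta and gamma laws give
$$E|V_d-V'|=\frac{2x^{x-1}y^{y-1}\,\Gamma(x+y)}{(x+y)^{x+y-1}\,\Gamma(x)\Gamma(y)},\qquad E|V_\infty-V'|=\frac{2x^{x-1}e^{-x}}{\Gamma(x)}.\tag{3.6}$$

**Corollary 3.1.** *The interval $[(1-\varepsilon)\alpha,(1+\varepsilon)\alpha]$ satisfies $\Phi_d\le0$ if and only if*
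$$\varepsilon\le\varepsilon_d:=\sqrt{1+M_d^2}-M_d .$$
*Every interval with $\Phi_d\le0$, whatever its center, has $h\le\alpha/(2M_d)$.*

*Proof.* For the centered interval, $\Phi_d=\alpha^2(\varepsilon^2+2\varepsilon M_d-1)$. In general $E|\Lambda_d-m|\ge\alpha M_d-|m-\alpha|$, so
$$\Phi_d\ge(|m-\alpha|-h)^2+2h\alpha M_d-\alpha^2.\qquad□$$

*Remark 3.1.* We always have $0<\varepsilon_d<1$. So minimaxity under all spherical densities requires neither monotonicity nor continuity of the coefficient. On the other hand, $0\le A\le2\alpha$ is never sufficient by itself. The conclusion of [10, Section 3.2] is correct, but it does not follow from that inequality alone.

The next corollary shows that each step toward general spherical laws excludes further estimators.

**Corollary 3.2.** *If $0\le j<j'\le\infty$, there is a bounded continuous function $A(w)$ such that $\delta_A$ is minimax under every $f\in\mathcal F_{j'}$ but not under every $f\in\mathcal F_j$. In particular, minimaxity under all unimodal spherical densities does not imply minimaxity under all spherical densities.*

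*Proof.* Let $d=p+j$ and $d'=p+j'$. Writing $\chi^2_{d'}=\chi^2_d+\chi^2_{d'-d}$ gives $V_{d'}=E(V_d\mid V_{d'})$, and this also holds for $d'=\infty$. The function $t\mapsto E|t-V'|$ is strictly convex on $(0,\infty)$. Hence $M_{d'}<M_d$ and $\varepsilon_{d'}>\varepsilon_d$. Apply Theorem 3.2 with $k=p$ to the centered interval with $\varepsilon=\varepsilon_{d'}$, taking the rule from Theorem 3.1 ii). □

### 3.3. Positive-part estimators

The classical proof that taking the positive part lowers the risk uses unimodality of the density and symmetry of the coefficient. Neither is assumed here.

**Theorem 3.3.** *In the setting of Theorem 3.2, all the estimators $\delta_A^+$ are minimax under all $f\in\mathcal F_j$ if and only if $\Phi_d\le0$.*

*Proof.* Necessity follows from Theorem 3.1 ii) as before.

Suppose that $\Phi_d\le0$. Constant rules show that $0\le a<b\le2\alpha$. Moreover $a>0$, since otherwise $\Phi_d=E(b^2-2b\Lambda_d)^+>0$.

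Apply (3.2) to $A^+=\min(A,1/w)$ and condition on $(s,e,v)$. Then $\Lambda=\Lambda(w)$, where
$$w\Lambda(w)=\eta\left(\frac{N(s-w)^+}{d}-w\right)\quad(d<\infty),\qquad w\Lambda(w)=\eta\left(\frac{Ns}{2}-w\right)\quad(d=\infty).$$
We use these formulas for all $w>0$. Both $\Lambda(w)$ and $w\Lambda(w)$ are non-increasing. The function $H_w(t)=t^2-2t\Lambda(w)$ decreases for $t\le\Lambda(w)$ and increases afterwards. It suffices to show that $H_w(A^+)$ has non-positive conditional expectation.

*Case $\Lambda(1/a)\le a$.* For $w\le1/a$ we have $A^+\in[a,b]$. For $w>1/a$ we have $\Lambda(w)\le1/w=A^+<a$, so $H_w(A^+)\le H_w(a)$. Thus $H_w(A^+)\le\max_{[a,b]}H_w$ everywhere. The conditional expectation of this maximum is $\Phi_d\le0$.

*Case $\Lambda(1/a)>a$.* Put $t(w)=\min(a,1/w)$. For $w\le1/a$ we have $a\le A^+\le1/w<\Lambda(w)$, and for $w>1/a$ we have $A^+=t(w)$. Therefore
$$H_w(A^+)\le H_w(t(w))\le t(w)\big(a-2\Lambda(w)\big).$$
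The first factor is non-increasing in $w$ and the second is non-decreasing. By the covariance inequality, the conditional expectation is at most $(a-2\alpha)\,E^*[t(w)\mid s,e,v]\le0$. □

## 4. Bounds and Limits of Risks Ratios

### 4.1. A sharp lower bound for all estimators

Fix $f$ and $r\ge0$, and put $f_\sigma(t)=\sigma^{-N}f(t/\sigma^2)$. For any estimator $\delta(X,U)$, define
$$\mathcal R_{f,r}(\delta)=\sup_{\sigma>0,\ \|\theta\|=r\sigma}\frac{R_\omega(\delta,\theta)}{R_\omega(X,\theta)},$$
where the risks are computed under $f_\sigma$. The estimator need not be equivariant, and it may use the knowledge of $f$ and $r$. For $\delta_A$ with $A\in\mathcal A_p$, the ratio is constant over the set in the supremum.

**Theorem 4.1.** *Let $j\in[0,\infty]$. For every $f\in\mathcal F_j$, every $r\ge0$ and every estimator $\delta$,*
$$\mathcal R_{f,r}(\delta)\ \ge\ 1-C_{p+j}\big(1-\mathcal R_{f,r}(\delta_{JS})\big),$$
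*where $C_{p+j}$ is given by (3.1). For no $n$, $p$, $\omega$ and $j$ can this constant be decreased. For $j=\infty$ it is already optimal in the normal model.*

*Proof.* We first reduce to invariant rules by the Hunt-Stein method (see [13]), which can be carried out directly here. We may assume that $\mathcal R_{f,r}(\delta)<\infty$.

Let $\theta$ be uniform on the sphere of radius $r\sigma$. Then $e$ and $v$ are uniform and independent of $(\rho,w)$. For $\sigma=1$, let $\pi(\rho,w)$ be the density of $(\rho,w)$. By symmetry,
$$E(X-\theta\mid X,U)=\kappa(\rho,w)\,e$$
for some function $\kappa$ with $E\kappa^2<\infty$.

Put $\psi=\langle X-\delta,X\rangle/\|X\|^2$. Dropping the component of $\delta$ orthogonal to $X$ in (2.1), we see that the average of $-\Delta(\delta)/\sigma^2$ over $\theta$ is at most
$$\int\left[2\eta\psi\,y\,\kappa(y,w)-\psi^2y^2\right]y\,\pi(y,w)\,\frac{d\rho}{\rho}\,dw\,de\,dv,\qquad y=\rho/\sigma .$$
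Now average over $\sigma\in[1,T]$ with the measure $d\sigma/(\sigma\log T)$. Since $\psi$ does not depend on $\sigma$, we may then maximize over it pointwise. With $\rho=T^t$, the resulting bound is
$$\eta^2\int_0^\infty\!\!\int_{\mathbb R}I(w;T^{t-1},T^t)\,dt\,dw,\qquad I(w;y_1,y_2)=\frac{\left(\int_{y_1}^{y_2}y\kappa\pi\,dy\right)^2}{\int_{y_1}^{y_2}y^2\pi\,dy},$$
where $0/0=0$.

By the Cauchy-Schwarz inequality, the integrand is at most $\int_{T^{t-1}}^{T^t}\kappa^2\pi\,dy$. This majorant has integral $E\kappa^2$ for every $T$. As $T\to\infty$, it converges almost everywhere to $\mathbb I_{0<t<1}\int_0^\infty\kappa^2\pi\,dy$, which has the same integral. By generalized dominated convergence, the bound tends to
$$\eta^2\int_0^\infty I(w;0,\infty)\,dw<\infty .$$
This limit is the value of $-\Delta(\delta_A)$ at $\sigma=1$ for the rule $A\in\mathcal A_p$ defined by
$$wA(w)=\eta\,\frac{\int_0^\infty y\kappa\pi\,dy}{\int_0^\infty y^2\pi\,dy}.$$
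Hence $\mathcal R_{f,r}(\delta)\ge\mathcal R_{f,r}(\delta_A)$.

By Theorem 3.1 i) with $k=p$, together with (3.1) and (3.5),
$$-\Delta(\delta_A)=J\,E^*\left[\Lambda^2-(A-\Lambda)^2\right]\le J\,E\Lambda_{p+j}^2=-C_{p+j}\,\Delta(\delta_{JS}).$$
This proves the inequality.

For sharpness, apply Theorem 3.1 ii) with $k=p$ and $\varphi(x)=\max(-L,\min(x,L))$. Along the resulting sequence,
$$\frac{1-\mathcal R_{f,r}(\delta_A)}{1-\mathcal R_{f,r}(\delta_{JS})}\to\frac{E\left[2\varphi(\Lambda_{p+j})\Lambda_{p+j}-\varphi(\Lambda_{p+j})^2\right]}{\alpha^2}.$$
The right-hand side tends to $C_{p+j}$ as $L\to\infty$. □

The case $j=0$ gives the constant in the abstract. Because the bound compares gains multiplicatively, it remains informative for arbitrarily large signals, where the James-Stein risks ratio is close to $1$.

*Remark 4.1.* For fixed $n$, $C_{p+j}\to(n+2)/n$ as $p\to\infty$. In the normal model with $\|\theta\|^2/(p\sigma^2)\to c>0$, Theorem 4.1 of [10] gives $1-\mathcal R_{f,r}(\delta_{JS})\to\eta n/((n+2)(1+c))$. Our bound then tends to $(\omega+c)/(1+c)$, the balanced form of the classical bound $c/(1+c)$.

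### 4.2. Limits of the sharp constants

**Theorem 4.2.** *Let $p\to\infty$ and $n=n(p)$, with $j$ fixed.*

i) *Let $j<\infty$. If $n\to\infty$ and $n/p^{3/2}\to\zeta\in[0,\infty]$, then*
$$C_{p+j}\to1+2\zeta^2,\qquad \varepsilon_{p+j}\to\left(\frac{2\zeta}{\sqrt\pi}+\sqrt{1+\frac{4\zeta^2}{\pi}}\right)^{-1}.$$
*Moreover, $C_{p+j}\to1$ if and only if $n\to\infty$ and $n=o(p^{3/2})$.*

ii) *For $j=\infty$ the same limits hold with $\zeta=\lim\sqrt n/p$, and $C_\infty\to1$ if and only if $n\to\infty$ and $n=o(p^2)$.*

iii) *If $n\to\infty$ and $n/p\to\zeta\in[0,\infty]$, then $\varepsilon_1\to(M+\sqrt{1+M^2})^{-1}$, where $M=(1+\zeta)\sqrt{8/(\pi e)}$.*

*Proof.* Let $d=p+j$ and $n\to\infty$. By (3.1), and by Stirling's formula in (3.6),
$$C_d-1\sim2\left(1+\frac np\right)^2\left(\frac1n+\frac1d\right),\qquad M_d^2\sim\frac2\pi\,(C_d-1).$$
For finite $j$, this gives
$$\frac{C_d-1}{2}\sim\frac1n+\frac3p+\frac{3n}{p^2}+\frac{n^2}{p^3}.$$
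For $j=\infty$ the right-hand side is replaced by $1/n+2/p+n/p^2$. The limits in i) and ii) follow. The two equivalences follow as well, since $C_d-1\ge2/n$ always holds.

For iii), note that $E|V_1-V'|\to E|\chi_1^2-1|=\sqrt{8/(\pi e)}$. □

Consider the range $p^{3/2}\ll n\ll p^2$. There the James-Stein estimator achieves asymptotically all of the possible gain, uniformly over signal-to-noise ratios and normal scale mixtures. Yet for suitable unimodal spherical densities and signals it achieves only a vanishing fraction of that gain.

## 5. Numerical Results

Table 1 is computed from (3.1) and (3.6). Its entries do not depend on $\omega$. The first three pairs $(n,p)$ are among those used in [10].

**Table 1.** The sharp constants.

| $n$ | $p$ | $C_\infty$ | $C_p$ | $\varepsilon_\infty$ | $\varepsilon_p$ | $\varepsilon_1$ |
|---|---|---|---|---|---|---|
| 30 | 8 | 3.67 | 14.37 | 0.349 | 0.175 | 0.080 |
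| 50 | 10 | 3.25 | 14.95 | 0.369 | 0.172 | 0.068 |
| 100 | 10 | 4.78 | 43.35 | 0.297 | 0.098 | 0.037 |
| 100 | 100 | 1.08 | 1.17 | 0.798 | 0.728 | 0.238 |

For example, let $n=p=100$ and allow any spherical density with finite variance. In the sense of Theorem 4.1, no estimator exceeds the James-Stein gain by more than 17%. Every coefficient $A(w)$ that stays within 72% of $\alpha$ gives a minimax estimator, and so does every scale-invariant coefficient within 23% of $\alpha$.

## Conclusion

For spherical densities with finite variance, the single variable $\Lambda_d$ governs both extremes of invariant shrinkage under the balanced loss function. Its second moment gives the largest factor by which the James-Stein gain can be improved at a fixed signal-to-noise ratio. Its absolute deviations give the intervals in which every invariant choice of the coefficient is minimax. The constants are optimal for each class $\mathcal F_j$ and for the normal model. We have not determined the optimal constants for an arbitrary individual density, such as a given Student density.

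## 6. Appendix

**Lemma 6.1.** *Let $(Z,U)$ be spherical with radius $R>0$, let $X=\theta+Z$, and let $i\in\{2,4\}$. There is a constant $C=C(n,p)$ such that*
$$E\left(\frac{S^i}{\|X\|^2}\,\Big|\,R\right)\le\frac{CR^i}{\max(R,r)^2}.$$
*If $ER^i<\infty$, then $r^2S^i/\|X\|^2\to S^i$ in $L^1$ as $r\to\infty$.*

*Proof.* Given $R$, the density of $Z$ is a constant times $R^{-p}(1-\|z\|^2/R^2)^{n/2-1}$ on $\|z\|<R$, and $S^2=R^2-\|Z\|^2$. So the conditional expectation is at most a constant times
$$R^{i-p}\int_{\|z\|<R}\|z+\theta\|^{-2}dz.$$
If $r\ge2R$, the integrand is at most $4/r^2$. Otherwise the integral is at most $\int_{\|x\|<3R}\|x\|^{-2}dx$, a constant times $R^{p-2}$. This proves the bound.

For the limit, use dominated convergence on $\{R\le r/2\}$. The complement contributes at most $(C+1)E(R^i\,\mathbb I_{R>r/2})$, which tends to $0$. □

**Lemma 6.2.** *If $G\in\mathcal M_j$, then for every $\theta$,*
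$$Q_e\in\mathcal M_{j+1}\ \text{ for almost every } e,\qquad \int Q_e\,de\in\mathcal M_{j+p}.$$

*Proof.* These functions are finite by (2.2). By mixing, it suffices to treat a single kernel $G(t)=K_j(t/s)$.

If $j=\infty$, then $Q_e(w)$ is a mixture over $\rho$ of the functions $e^{-w\rho^2/s}$, and both claims follow.

Let $j<\infty$. Up to a constant, $G(t)=(s-t)_+^{j/2}$, where $x_+^0$ means $\mathbb I_{x>0}$. The inversion $\tau=1/\rho$ gives
$$Q_e(w)=\int_0^\infty\tau^{-N-j-1}\big(\ell(\tau e)-w\big)_+^{j/2}\,d\tau,\qquad \ell(\xi)=(s-r^2)\|\xi\|^2+2\langle\theta,\xi\rangle-1.\tag{6.1}$$

*Case $s\ge r^2$.* If $s=r^2$ and $\beta\le0$, then $Q_e=0$. Otherwise, for each $y>0$, the equation $\ell(\tau e)=y$ has exactly one positive root $\tau(y)$, and
$$\tau'(y)=\tfrac12\big(\beta^2+(s-r^2)(1+y)\big)^{-1/2}$$
is completely monotone.

Complete monotonicity is preserved by products, and by composition with a positive function whose derivative is completely monotone [8, XIII.4]. Hence $\tau^{-N-j-1}\tau'$ is completely monotone. It vanishes at infinity, so it lies in $\mathcal M_\infty$ by Bernstein's theorem. Now
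$$Q_e(w)=\int_w^\infty(y-w)^{j/2}\,\tau(y)^{-N-j-1}\tau'(y)\,dy ,$$
and this integral operator maps each decreasing exponential to a positive multiple of itself. So $Q_e$ and its average over $e$ both lie in $\mathcal M_\infty$.

*Case $s<r^2$.* Put $\gamma=r^2-s$. We treat $Q_e$, for which we set $k=1$, together with its average, for which we set $k=p$.

For $k=1$ we may assume $\beta>0$, since otherwise $Q_e=0$, and we put $\xi_0=\beta/\gamma$. For $k=p$ we put $\xi_0=\theta/\gamma$. Completing the square in (6.1) shows that the function in question is a positive multiple of
$$\int_{\mathbb R^k}\|\xi\|^{-2\nu}\big(w_0-w-\gamma\|\xi-\xi_0\|^2\big)_+^{j/2}\,d\xi,\tag{6.2}$$
where $2\nu=N+j+k$ and $w_0=\gamma\|\xi_0\|^2-1$. The integrand is supported in a ball about $\xi_0$ of radius less than $\|\xi_0\|$.

Consider the mean of $F(\xi)=\|\xi\|^{-2\nu}$ over the sphere of radius $t$ about $\xi_0$. By Pizzetti's formula, its Taylor series is
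$$\sum_{i\ge0}\frac{(\nabla^2)^iF(\xi_0)}{4^i\,i!\,(k/2)_i}\,t^{2i},$$
where $(x)_i$ is the rising factorial. Since $\nabla^2\|\xi\|^{-2\nu}=4\nu(\nu+1-k/2)\|\xi\|^{-2\nu-2}$, this series equals
$$\sum_{i\ge0}\frac{(\nu)_i\,(\nu+1-k/2)_i}{i!\,(k/2)_i}\,\frac{t^{2i}}{\|\xi_0\|^{2\nu+2i}},$$
and all its coefficients are positive.

The series represents the mean for all $t<\|\xi_0\|$. Indeed, for each unit vector $z$, the complex zeros of $\|\xi_0\|^2+2t\langle\xi_0,z\rangle+t^2$ have modulus $\|\xi_0\|$, so the mean is holomorphic in the disc $|t|<\|\xi_0\|$.

Finally, $\int_0^\infty t^{k-1+2i}(w_0-w-\gamma t^2)_+^{j/2}dt$ is a positive multiple of $(w_0-w)_+^{(j+k)/2+i}$. Integrating (6.2) term by term in polar coordinates about $\xi_0$, we obtain
$$\sum_{i\ge0}c_i\,(w_0-w)_+^{(j+k)/2+i},\qquad c_i>0.$$
Each term belongs to $\mathcal M_{j+k+2i}\subset\mathcal M_{j+k}$, and therefore the sum belongs to $\mathcal M_{j+k}$. □
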